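# Optimization Can Beat the Union Bound for Johnson–Lindenstrauss Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Johnson–Lindenstrauss (JL) lemma preserves the norms of $n$ unit vectors to within $1\pm\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions. The logarithm comes from a union bound, which ignores how the vectors are arranged. Tsikouras, Caramanis and Tzamos showed that descent over Gaussian solution samplers matches this guarantee. Can it provably do better?

We show that $n$ can be replaced by the largest eigenvalue $\lambda$ of the Gram matrix of the data: $O(\varepsilon^{-2}\log(2+\varepsilon^2\lambda))$ dimensions suffice, however many vectors there are. The bound implies Jain's recent sharp worst-case form of the JL lemma, improves on it by an unbounded factor when the data are spread out, and is optimal on random data. The embedding is found by deterministic second-order descent over samplers with a full covariance matrix. The objective certifies a spectral version of the union bound, in which an operator norm takes the place of a trace.

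## 1 Introduction

A random linear embedding is chosen without looking at the data. Each unit vector is distorted by more than $\varepsilon$ in dimension $k$ with probability $e^{-\Omega(k\varepsilon^2)}$, and adding up these probabilities gives the JL lemma [JL84].

A learned embedding can use the data. Tsikouras, Caramanis and Tzamos [TCT24] learn one by starting from a Gaussian distribution over matrices and lowering its variance by second-order descent until a single matrix remains. In their experiment this matrix is much better than a random one. Their theorem, however, gives the same guarantee as random projection, because their objective is the union bound itself.

Some dependence on the data is necessary. For worst-case inputs, the best possible bound in terms of $n$ is now known [LN17, AK17, Jai26]. Yet consider the union of ten arbitrary orthonormal bases of $\mathbb R^d$. These vectors crowd no direction, and still the known bounds grow with $\log d$. This leads to our question:

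> *Can optimization find an embedding whose dimension depends on how crowded the data are, and not on how many points there are?*

**Our Contributions and a Conceptual Road Map.**

The answer is yes. For unit vectors $x_1,\dots,x_n$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_i x_ix_i^\top$, padded with zeros. The nonzero ones are also the nonzero eigenvalues of the Gram matrix.

**Theorem (Informal version of Theorem 3).** *For every $k$ there is a linear map into $\mathbb R^k$ with distortion*
$$O\left(\sqrt{\frac{\log(2+\lambda_{\lceil k/2\rceil}/k)}{k}}\right).$$

Ten orthonormal bases have $\lambda_1=10$, so $O(\varepsilon^{-2})$ dimensions suffice for every $d$. For arbitrary data $\lambda_j\le n/j$, and we recover the distortion $O(\sqrt{\log(2+n/k^2)/k})$ of [Jai26]. The argument has four steps.

**Step 1:** A Gaussian matrix succeeds in this regime with exponentially small probability. There is no successful randomized construction to derandomize.

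**Step 2:** We let the sampler have a full covariance matrix, and we give each data point a weight $W_i$ that stands in for its failure probability. The union bound controls the trace of $\sum_iW_ix_ix_i^\top$. Our objective controls its largest eigenvalue.

**Theorem (Informal version of Theorem 1).** *Every sampler with positive variance and objective value at most $1$ has a direction of negative curvature.*

**Step 3:** Following these directions removes all the variance.

**Theorem (Informal version of Theorem 2).** *If $\big\|\sum_i e^{-ck\varepsilon_i^2}x_ix_i^\top\big\|\le k$ and $C/\sqrt k\le\varepsilon_i\le1$, then polynomially many steps of Algorithm 1 give a matrix that distorts each $x_i$ by at most $\varepsilon_i$.*

**Step 4:** We prove a matching lower bound for random data (Theorem 4) and give applications to graphs and semidefinite programs.

## 2 Related Work and Alternative Approaches

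Larsen and Nelson [LN16, LN17] and Alon and Klartag [AK17] proved worst-case lower bounds for dimension reduction. Jain [Jai26] proved the matching upper bound by repeatedly halving the rank with a walk in the style of Lovett and Meka [LM15]. His last halving acts on $n$ vectors in $\mathbb R^{2k}$, where necessarily $\lambda_1\ge n/(2k)$. Any initial spread of the data has been lost by then. Derandomizations of JL [EIO02, TCT24] and approximate rank reduction for semidefinite programs [SYZ08] also have bounds that grow with $n$.

Bounds independent of $n$ are available in special cases. The Lovász local lemma [EL75] applies when each vector is exactly orthogonal to all but a few others. Two orthonormal bases embed in the plane with no distortion, by a theorem of Idel and Wolf [IW15]. One-sided bounds on inner products under a bound on $\lambda_1$ appear in [Gra26]. We also need lower bounds on every $\|Ax_i\|_2$, which are nonconvex constraints. We know of no earlier two-sided bound, for general data, with $\log\lambda_1$ in place of $\log n$.

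**Dimension-free discrepancy.** Our result removes a logarithm from a probabilistic bound, as the solution of the Kadison–Singer problem does [MSS15], and we borrow from recent algorithms for that problem [EJ26, Kat26, JSS26]. Specifically, we take from them the use of a regularized variational resolvent potential, related to Lehner's formula [Leh99], together with negative-curvature steps. Guo, Fang and Lu [GFL26] use a spectral bound to limit the number of nearly tight constraints in the Komlós problem, and we do the same.

Those works choose signs to control linear expressions. Here the unknown is a matrix and the constraints are quadratic. The ingredients specific to this setting are the update of the mean and covariance, the weights, and the dimension count in Lemma 5.

## 3 Preliminaries and Notation

The *distortion* of $A\in\mathbb R^{k\times d}$ on unit vectors $x_1,\dots,x_n$ is
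$$h(A)=\max_i\big|\|Ax_i\|_2^2-1\big|.$$
We work with positive semidefinite matrices $Q_i$ in place of $x_ix_i^\top$, and give each its own tolerance.

**Definition 1 (Spectral union bound).** Let $Q_1,\dots,Q_n\succeq0$ be $d\times d$ matrices with $\operatorname{tr}Q_i\le1$. Let $\varepsilon_i\in(0,1]$ and put $a_i=10^{-6}k\varepsilon_i^2$. The *spectral union bound* holds if $a_i\ge20$ for all $i$ and
$$\sum_{i=1}^n e^{-a_i}Q_i\preceq kI.$$

We have not optimized the constants.

**Definition 2 (Samplers).** A *sampler* is a pair $(M,R)$ with $M\in\mathbb R^{k\times d}$ and $0\preceq R\preceq I_d$. It represents the random matrix $A=M+k^{-1/2}GR^{1/2}$, where $G$ has independent standard Gaussian entries. Its *bias* on constraint $i$ is
$$e_i=\mathbb E\langle Q_i,A^\top A-I\rangle=\langle Q_i,M^\top M+R-I\rangle .$$
The sampler is *admissible* if $|e_i|<\varepsilon_i$ for all $i$.

Up to scaling, [TCT24] use $R=\sigma^2I$. Our goal is an admissible sampler with $R=0$. Every admissible sampler satisfies
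$$\|MQ_i^{1/2}\|_F^2\le \operatorname{tr}Q_i+e_i\le2. \tag{1}$$

We will use the following standard estimate, proved in Appendix A.1.

**Lemma 1.** *Let $k\ge16$, $0<\varepsilon\le1/12$ and $U\sim\chi^2_k$. Each of the events $U\ge(1+3\varepsilon)k$ and $U\le(1-3\varepsilon)k$ has probability at least $c_0e^{-9\varepsilon^2k}$, where $c_0>0$ is an absolute constant.*

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. Logarithms are natural. An operator on a subspace $E$ is inverted on $E$ and extended by zero on $E^\perp$. In a relation between operators on $E$, every $d\times d$ matrix is understood to be compressed to $E$.

## 4 The Main Results

We follow the road map above. The proofs of the lemmas are in the appendix.

**Step 1:** Sampling fails even on well-spread data.

**Proposition 1.** *Let $k,\varepsilon$ be as in Lemma 1, and suppose the data contain $m$ orthonormal vectors. Then $A=k^{-1/2}G$ has $h(A)\le\varepsilon$ with probability at most $\exp(-c_0me^{-9\varepsilon^2k})$.*

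*Proof.* On these vectors the quantities $k\|Ax_i\|_2^2$ are independent $\chi^2_k$ variables. Apply Lemma 1. ∎

**Step 2:** From here through Theorem 2, assume the spectral union bound.

**Step 2A:** We define the objective. Put
$$\beta=\frac1{nd},\qquad \delta=\frac1{40d},\qquad P_i=Q_i+\beta I .$$
For $|e|<\varepsilon_i$ and $s>0$, let
$$\gamma_i(e)=1-\frac{e^2}{\varepsilon_i^2},\qquad 
\rho_i(e,s)=\frac{s}{30\gamma_i(e)^2},\qquad 
W_i(e,s)=\frac{\rho_i(e,s)^{a_i+1}}{ks}.$$
The ratio $\rho_i$ compares a variance $s$ with the squared room left in constraint $i$. The weight $W_i$ is increasing and convex in $s$.

For an admissible sampler and a nonzero subspace $E\supseteq\operatorname{range}R$, define
$$\Psi_E(M,R)=\min\big\{t+\delta\operatorname{tr}X:\ X\succ0\text{ on }E,\ \ \mathcal C(X)\preceq tI\text{ on }E\big\}, \tag{2}$$
where
$$\mathcal C(X)=X^{-1}+\sum_iW_i\big(e_i,\langle P_i,X+R\rangle\big)P_i .$$
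Our objective is $\Psi(M,R)=\Psi_{\operatorname{range}R}(M,R)$, with $\Psi(M,0)=0$.

For a fixed sampler, (2) is a convex program. Its optimal $X$ turns out to be the resolvent $(tI-\sum_iW_iP_i)^{-1}$. Thus a constraint that lies in a crowded direction is assigned a larger variance, and hence a larger weight.

**Lemma 2.** *We have $\Psi(0,I)\le1/2$. Moreover, $\Psi(M,R)\le\Psi_E(M,R)$ for every nonzero $E\supseteq\operatorname{range}R$.*

**Step 2B:** We describe the moves. Fix an admissible sampler with $R\neq0$ and $\Psi(M,R)\le1$. Let $E=\operatorname{range}R$ and $r=\dim E$, and let $(t,X)$ solve (2). Put
$$q_i=\langle P_i,X\rangle,\qquad s_i=\langle P_i,X+R\rangle,\qquad \omega_i=\partial_sW_i>0 .$$
Here and below, $W_i$, its derivatives, $\rho_i$ and $\gamma_i$ are evaluated at $(e_i,s_i)$. The derivative of $\mathcal C$ at $X$ is $-\mathcal L$, where
$$\mathcal L(H)=X^{-1}HX^{-1}-\sum_i\omega_i\langle P_i,H\rangle P_i$$
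is a self-adjoint map on symmetric operators on $E$.

**Lemma 3.** *The minimum in (2) is attained, and:*

1. *$\mathcal C(X)=tI$, and there is $Z\succ0$ on $E$ with $\operatorname{tr}Z=1$ and $\mathcal L(Z)=\delta I$.*
2. *$I\preceq X\preceq\delta^{-1}I$ on $E$, and $q_i\le s_i\le2q_i$.*
3. *$\langle H,\mathcal L(H)\rangle\ge\delta^3\|H\|_F^2$ for every symmetric $H$ on $E$.*
4. *$\sum_i\omega_iq_i^2\le r$.*

A *direction* is a matrix $\Delta\in\mathbb R^{k\times d}$ whose rows lie in $E$. It defines the curve
$$(M_\tau,R_\tau)=(M+\tau\Delta,\ R-\tau^2\Delta^\top\Delta). \tag{3}$$
The quadratic terms in $M_\tau^\top M_\tau+R_\tau$ cancel. So the biases move linearly, to $e_i+\tau u_i$, while the variance decreases. Define
$$u_i=2\langle MQ_i,\Delta\rangle,\qquad g_i=u_i\,\partial_eW_i,\qquad H=\mathcal L^{-1}\Big(\sum_ig_iP_i\Big),\qquad p_i=\langle P_i,H\rangle .$$
All four depend linearly on $\Delta$. The matrix $H$ is the first-order change in $X$ that keeps $\mathcal C$ constant. The second-order terms are
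$$b_i=\tfrac12u_i^2\,\partial_e^2W_i+u_ip_i\,\partial_e\partial_sW_i+\tfrac12p_i^2\,\partial_s^2W_i,$$
$$S=X^{-1}HX^{-1}HX^{-1}+\sum_i\big(b_i-\omega_i\langle P_i,\Delta^\top\Delta\rangle\big)P_i. \tag{4}$$
We call the linear form $\ell(\Delta)=\delta\operatorname{tr}H$ the *slope*, and the quadratic form $\kappa(\Delta)=\langle Z,S\rangle$ the *curvature*.

**Lemma 4.** *There is $L=(nkd)^{O(1)}$, independent of the sampler, with the following property. If $\|\Delta\|_F=1$, $0\le\tau\le1/L$ and $R_\tau\succeq0$, then $(M_\tau,R_\tau)$ is admissible and*
$$\Psi(M_\tau,R_\tau)\le\Psi(M,R)+\tau\ell(\Delta)+\tau^2\kappa(\Delta)+L\tau^3 .$$

> **Algorithm 1: Curvature descent over samplers.**
>
> 1. Set $(M,R)\gets(0,I)$ and $\eta\gets1/(2Ld)$.
> 2. While $R\ne0$:
>    - Solve (2) on $E=\operatorname{range}R$, and form $\ell$ and $\kappa$.
>    - Let $\Delta$ be an eigenvector for the least eigenvalue of $\kappa$, with $\|\Delta\|_F=1$ and its sign chosen so that $\ell(\Delta)\le0$.
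>    - Set $\tau\gets\min\{\eta,\ \|\Delta R^{-1/2}\|^{-1}\}$ and $(M,R)\gets(M_\tau,R_\tau)$.
> 3. Return $M$.

**Step 2C:** The central fact is that a useful move always exists.

**Lemma 5.** *At every admissible sampler with $R\neq0$ and $\Psi\le1$, some direction has $\kappa(\Delta)<0$.*

**Proof Sketch:** Reducing the variance lowers the weights, which gives the negative term in (4). Against this we must pay for moving the biases and for the response of $X$. The space of directions has dimension $kr$. By Lemma 3(4), at most $kr/5$ constraints have $\rho_i>1$, and we hold their biases fixed. Each remaining cost is governed by a quadratic form whose trace, in a suitable norm, is $O(r)$, regardless of $n$. After discarding another $kr/2$ dimensions, these forms have norm $O(1/k)$, and the negative term dominates. See Appendix A.4. ∎

**Theorem 1.** *Under the spectral union bound, every local minimum of $\Psi$ among admissible samplers that has value at most $1$ satisfies $R=0$. Its mean therefore satisfies $|\langle Q_i,M^\top M-I\rangle|<\varepsilon_i$ for all $i$.*

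*Proof.* If $R\ne0$, take $\Delta$ from Lemma 5, normalize it, and choose its sign so that $\ell(\Delta)\le0$. Its rows lie in the range of $R$, so $R_\tau\succeq0$ for small $\tau$. By Lemma 4, $\Psi(M_\tau,R_\tau)<\Psi(M,R)$ for all small $\tau>0$. ∎

**Step 3:** The algorithm reaches such a point.

**Theorem 2.** *Under the spectral union bound, Algorithm 1 stops after $(nkd)^{O(1)}$ iterations and returns $A\in\mathbb R^{k\times d}$ with*
$$\big|\langle Q_i,A^\top A\rangle-\operatorname{tr}Q_i\big|<\varepsilon_i\qquad\text{for all }i .$$

*Proof.* The choice of $\tau$ keeps $0\preceq R\preceq I$. An iteration lowers $\operatorname{tr}R$ by exactly $\tau^2$, so the step lengths satisfy $\sum\tau^2\le d$.

While $\Psi\le1$, Lemmas 4 and 5 show that an iteration preserves admissibility and raises $\Psi$ by at most $L\tau^3\le L\eta\tau^2$. By Lemma 2 and induction, every iterate is admissible and has $\Psi\le\frac12+L\eta d=1$.

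At most $d/\eta^2$ iterations have $\tau=\eta$. Each of the others lowers the rank of $R$, so there are at most $d$ of them. The last iterate is admissible and has $R=0$. ∎

Each iteration consists of one convex program and linear algebra. We treat these as exact operations over the reals and do not analyze bit complexity.

**Theorem 3 (Spectral JL lemma).** *There is an absolute constant $C$ such that, for all unit vectors $x_1,\dots,x_n\in\mathbb R^d$ and every $k\ge1$, some $A\in\mathbb R^{k\times d}$ satisfies*
$$h(A)\le C\sqrt{\frac{\log(2+\lambda_{\lceil k/2\rceil}/k)}{k}} .$$
*In particular, distortion $\varepsilon\in(0,1)$ is attained in dimension $O(\varepsilon^{-2}\log(2+\varepsilon^2\lambda_1))$.*

*Proof.* We may assume $k<d$. Put $j=\lceil k/2\rceil$ and $k'=k-j+1\ge k/2$. Let the rows of $V$ be the top $j-1$ orthonormal eigenvectors of $\sum_ix_ix_i^\top$, and let $x_i'=(I-V^\top V)x_i$. Then $Q_i=x_i'x_i'^\top$ has trace at most $1$, and $\sum_iQ_i\preceq\lambda_jI$. Set
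$$a=20+\log(1+\lambda_j/k'),\qquad \varepsilon_0=\sqrt{10^6a/k'} .$$
This $\varepsilon_0$ is at most the claimed bound. If $\varepsilon_0>1$, take $A=0$.

Otherwise $e^{-a}\lambda_j\le k'$, so the spectral union bound holds in dimension $k'$ with all tolerances $\varepsilon_0$. Let $A'$ be given by Theorem 2, and form $A$ by stacking $V$ and $A'(I-V^\top V)$. Then
$$\big|\|Ax_i\|_2^2-1\big|=\big|\|A'x_i'\|_2^2-\|x_i'\|_2^2\big|<\varepsilon_0 .$$
For the last assertion, note that $k\ge\varepsilon^{-2}$ gives $\lambda_j/k\le\varepsilon^2\lambda_1$. ∎

Apply Theorem 3 to the normalized differences of $N$ points and use $\lambda_j\le N^2/j$. All pairwise distances are then preserved in dimension $O(\varepsilon^{-2}\log(2+\varepsilon^2N))$. This is the bound conjectured in [LN17] and proved in [Jai26].

## 5 Optimality and Examples

**Step 4:** The bound of Theorem 3 is attained by typical inputs.

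**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $d\ge2k$, $T=n/(kd)\ge C$ and $k\ge C\log T$. Draw $x_1,\dots,x_n$ independently and uniformly from the unit sphere of $\mathbb R^d$. With probability at least $0.9$, we have $\lambda_1/k\le CT$, and every $A\in\mathbb R^{k\times d}$ satisfies*
$$h(A)>\sqrt{\frac{\log T}{18k}} .$$

The proof, in Appendix C, follows the idea of the random construction in [LN16]. On these inputs our embedding is within a constant factor of the best linear map.

**Corollary 1.** *For $\varepsilon\in(0,1)$, dimension $k=O(\varepsilon^{-2}\log(2+\varepsilon^2m))$ suffices for each of the following.*

1. *Embedding a union of $m$ orthonormal bases linearly with distortion $\varepsilon$.*
2. *Placing the vertices of a connected unweighted graph of maximum degree $m$ in $\mathbb R^k$ so that the squared length of every edge is within a factor $1\pm\varepsilon$ of its effective resistance.*
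3. *Preserving within $1\pm\varepsilon$, by a linear map, the edge lengths of a graph on points $y_v\in\mathbb R^d$. Here all edges have length at least $1$, and $m$ is the maximum degree times $\|\sum_vy_vy_v^\top\|$.*
4. *Replacing a solution $F\succeq0$ of the equations $\langle B_i,F\rangle=1$, where $B_i\succeq0$, by a positive semidefinite matrix of rank at most $k$ that satisfies each equation within $\varepsilon$. Here $m=\|F^{1/2}(\sum_iB_i)F^{1/2}\|$.*

*Proof.* (1) Here $\lambda_1=m$.

(2) Let $K$ be the square root of the pseudoinverse of the Laplacian, and let $b_e$ be the signed incidence vector of edge $e$. Its effective resistance is $r_e=\|Kb_e\|_2^2$. For an endpoint $v$, Cauchy–Schwarz gives $1=\langle b_e,\mathbf 1_v\rangle^2\le r_e\deg(v)$. Since $\sum_eKb_eb_e^\top K\preceq I$, the unit vectors $Kb_e/\sqrt{r_e}$ have $\lambda_1\le m$. Apply Theorem 3 and place $v$ at $AK\mathbf 1_v$.

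(3) We have $(y_u-y_v)(y_u-y_v)^\top\preceq2y_uy_u^\top+2y_vy_v^\top$. So the unit edge directions have $\lambda_1\le2m$.

(4) Apply Theorem 2 to $Q_i=F^{1/2}B_iF^{1/2}$, and take $F^{1/2}A^\top AF^{1/2}$. ∎

In (2), random projection uses dimension logarithmic in the size of the graph [SS08]. In (3), a bound on the degree alone does not suffice, even for nonlinear maps [JT26].

## 6 Conclusion

Optimization over solution samplers can provably exploit the structure of the data. It reaches embeddings that sampling finds with exponentially small probability, in a dimension controlled by the spectrum of the Gram matrix. Our lower bound covers $Ck\le\lambda_1\le e^{k/C}$ for a large constant $C$. It remains to determine the best distortion when $\lambda_1$ is much smaller than $k$, and the best multiplicative distortion when $k$ is much smaller than $\log\lambda_1$.

# Appendix

## A Proofs of Sections 3 and 4

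### A.1 Proof of Lemma 1

By Stirling's formula, the density of $U/k$ at $y\in[1/2,3/2]$ is at least
$$c\sqrt k\,e^{-k(y-1-\log y)/2}\ge c\sqrt k\,e^{-k(y-1)^2/2}.$$
Integrate over the interval of length $k^{-1/2}$ that begins at $1+3\varepsilon$, or the one that ends at $1-3\varepsilon$. Both lie in $[1/2,3/2]$, and on both we have $k(y-1)^2/2\le9\varepsilon^2k+1$. ∎

### A.2 Proof of Lemma 2

At $(0,I)$ all biases vanish. Take $X=4I$. Then $s_i=5\operatorname{tr}P_i\le10$, so
$$W_i=\frac{(s_i/30)^{a_i}}{30k}\le\frac{e^{-a_i}}{30k},\qquad \sum_iW_iP_i\preceq\frac{k+n\beta}{30k}I\preceq\frac1{15}I .$$
Hence $\Psi(0,I)\le\frac14+\frac1{15}+\frac1{10}<\frac12$.

The second claim is trivial if $R=0$. Otherwise let $E'=\operatorname{range}R$, and let $(t,X)$ be feasible on $E$. Let $X'$ be the inverse of the compression of $X^{-1}$ to $E'$. Then $X'X^{-1}X'=X'$. So $X^{-1/2}X'X^{-1/2}$ is an orthogonal projection, and $X'\preceq X$.

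Replacing $X$ by $X'$ therefore increases neither the trace nor any weight. Compressing the constraint to $E'$ shows that $(t,X')$ is feasible on $E'$. ∎

### A.3 Proof of Lemma 3

All operators act on $E$. Feasibility forces $t>0$ and $X\succeq t^{-1}I$. So the sublevel sets of (2) are compact, and the minimum is attained. Since $\Psi\le1$, we have $t\le1$ and $\delta\operatorname{tr}X\le1$. Thus $R\preceq I\preceq X\preceq\delta^{-1}I$, which gives (2) of the lemma.

The map $\mathcal C$ is convex in the semidefinite order, and taking $t$ large gives a strictly feasible point. The Karush–Kuhn–Tucker conditions therefore provide $Z\succeq0$ with
$$\operatorname{tr}Z=1,\qquad\mathcal L(Z)=\delta I,\qquad\langle Z,tI-\mathcal C(X)\rangle=0 .$$
The second equation gives $X^{-1}ZX^{-1}\succeq\delta I$, so $Z\succ0$. The third then gives $\mathcal C(X)=tI$. This proves (1).

For the remaining claims, and for use in the next proof, put
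$$Y_i=X^{1/2}P_iX^{1/2},\qquad z_i=\langle P_i,Z\rangle>0,\qquad\Phi(B)=\sum_i\omega_i\langle Y_i,B\rangle Y_i .$$
Write $\widetilde B=X^{-1/2}BX^{-1/2}$ for symmetric $B$. Then
$$\operatorname{tr}Y_i=q_i,\qquad\langle P_i,B\rangle=\langle Y_i,\widetilde B\rangle,\qquad X^{1/2}\mathcal L(B)X^{1/2}=\widetilde B-\Phi(\widetilde B). \tag{5}$$
Since $\widetilde Z\preceq I\preceq X$, the equation $\mathcal L(Z)=\delta I$ gives $\Phi(\widetilde Z)=\widetilde Z-\delta X\preceq(1-\delta)\widetilde Z$. Pairing with $Y_j\succeq0$ yields
$$\sum_i\omega_iz_i\langle Y_i,Y_j\rangle\le(1-\delta)z_j\qquad\text{for every }j. \tag{6}$$

The symmetric matrix $\Gamma_{ij}=\sqrt{\omega_i\omega_j}\langle Y_i,Y_j\rangle$ has nonnegative entries. By (6), the positive vector $v_i=\sqrt{\omega_i}z_i$ satisfies $\Gamma v\le(1-\delta)v$ entrywise. The Schur test gives $\|\Gamma\|\le1-\delta$.

Now $\Gamma$ is the Gram matrix of the $\sqrt{\omega_i}Y_i$, so it has the same nonzero eigenvalues as $\Phi$. Hence $\langle B,\Phi(B)\rangle\le(1-\delta)\|B\|_F^2$ for all symmetric $B$. It follows that
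$$\langle H,\mathcal L(H)\rangle\ge\delta\|\widetilde H\|_F^2\ge\delta^3\|H\|_F^2,\qquad\sum_i\omega_iq_i^2=\langle I,\Phi(I)\rangle\le r .$$
These are (3) and (4) of the lemma. ∎

### A.4 Proof of Lemma 5

We keep the notation of A.3. Let
$$D=\sum_i\omega_iz_iP_i\succ0\ \text{ on }E,\qquad\mathcal G(\Delta)=\langle D,\Delta^\top\Delta\rangle .$$
Then $\mathcal G$ is a squared Euclidean norm on the $kr$-dimensional space of directions. Equation (4) gives
$$\kappa(\Delta)=\langle\widetilde Z,\widetilde H^2\rangle+\sum_iz_ib_i-\mathcal G(\Delta). \tag{7}$$

We impose three groups of linear conditions on $\Delta$. Two of them use the following consequence of the spectral theorem: a positive semidefinite quadratic form with trace at most $\sigma$ is at most $\mu$ times the squared norm on some subspace of codimension at most $\sigma/\mu$.

**Condition 1: constraints with little room stay fixed.** We have $\omega_i=a_i\rho_i^{a_i+1}/(ks_i^2)$. If $\rho_i>1$, then $s_i\le2q_i$ gives $\omega_iq_i^2>a_i/(4k)\ge5/k$. By Lemma 3(4), there are at most $kr/5$ such indices. We require
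$$u_i=0\quad\text{whenever }\rho_i>1. \tag{8}$$

**Condition 2: the biases move slowly.** Let $\mathcal U(\Delta)=\sum_i\omega_iz_iu_i^2$. Write $\Delta=BD^{-1/2}$, where the rows of $B$ lie in $E$. Then $\mathcal G=\|B\|_F^2$ and $u_i=2\langle MQ_iD^{-1/2},B\rangle$. By (1) and $Q_i\preceq P_i$,
$$\|MQ_iD^{-1/2}\|_F^2\le\|MQ_i^{1/2}\|_F^2\,\|Q_i^{1/2}D^{-1/2}\|_F^2\le2\langle P_i,D^{-1}\rangle .$$
So the trace of $\mathcal U$ with respect to $\mathcal G$ is at most $8\sum_i\omega_iz_i\langle P_i,D^{-1}\rangle=8r$. At a cost of at most $kr/4$ linear conditions, we obtain
$$\mathcal U(\Delta)\le\frac{32}k\,\mathcal G(\Delta). \tag{9}$$

**Condition 3: the resolvent responds weakly.** For $f\in\mathbb R^n$, define
$$\|f\|_*^2=\sum_i\frac{z_if_i^2}{\omega_iq_i},\qquad Y(f)=\sum_jf_jY_j,$$
$$\mathcal A(f)=\langle\widetilde Z,Y(f)^2\rangle,\qquad\mathcal B(f)=\sum_i\frac{\omega_iz_i}{q_i}\langle Y_i,Y(f)\rangle^2 .$$
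The forms $\mathcal A$ and $\mathcal B$ are positive semidefinite. We bound their traces with respect to $\|\cdot\|_*$. Since $Y_j^2\preceq q_jY_j$,
$$\operatorname{tr}\mathcal A=\sum_j\frac{\omega_jq_j}{z_j}\langle\widetilde Z,Y_j^2\rangle\le\sum_j\omega_jq_j^2\le r .$$
Since $0\le\langle Y_i,Y_j\rangle\le q_iq_j$, inequality (6) gives
$$\operatorname{tr}\mathcal B=\sum_j\frac{\omega_jq_j}{z_j}\sum_i\frac{\omega_iz_i}{q_i}\langle Y_i,Y_j\rangle^2
\le\sum_j\frac{\omega_jq_j^2}{z_j}\sum_i\omega_iz_i\langle Y_i,Y_j\rangle\le\sum_j\omega_jq_j^2\le r .$$
Hence there is a subspace of $\mathbb R^n$, of codimension at most $kr/4$, on which
$$\mathcal A(f)+\mathcal B(f)\le\frac8k\|f\|_*^2. \tag{10}$$

We require the vector $f_i=g_i+\omega_ip_i$, which is the first-order change in the weights, to lie in this subspace. It depends linearly on $\Delta$, so this costs at most $kr/4$ linear conditions. For this $f$, the definition of $H$ and (5) give $\widetilde H=Y(f)$. Therefore
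$$\mathcal A(f)=\langle\widetilde Z,\widetilde H^2\rangle,\qquad\mathcal B(f)=\sum_i\frac{\omega_iz_ip_i^2}{q_i}=\|f-g\|_*^2. \tag{11}$$

In total we have imposed at most $(\frac15+\frac14+\frac14)kr<kr$ conditions. Fix a direction that satisfies all of them, scaled so that $\mathcal G(\Delta)=1$.

**Derivatives of the weights.** Drop the index $i$ for the moment. Since $W$ is proportional to $s^a$,
$$\omega=\frac{aW}s,\qquad\partial_s^2W\le\frac as\,\omega,\qquad\partial_e\partial_sW=\frac as\,\partial_eW .$$
Differentiating in $e$ gives
$$|\partial_e\log W|=\frac{4(a+1)|e|}{\varepsilon^2\gamma}\le\frac{5a}{\varepsilon\gamma},\qquad
\partial_e^2\log W=\frac{4(a+1)(1+e^2/\varepsilon^2)}{\varepsilon^2\gamma^2}\le\frac{10a}{\varepsilon^2\gamma^2}.$$
As $a\ge20$, both $(\partial_eW/W)^2$ and $\partial_e^2W/W$ are at most $26a^2/(\varepsilon^2\gamma^2)$.

Suppose $\rho\le1$. Then $\gamma^{-2}\le30/s$. Since $a/\varepsilon^2=10^{-6}k$, the last bound is at most $\theta ka/s$, where $\theta=10^{-3}$. Combining this with (8), we obtain for every $i$
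$$u_i^2\,\partial_e^2W_i\le\theta k\,\omega_iu_i^2,\qquad g_i^2\le\frac{\theta k\,s_i}{a_i}\,\omega_i^2u_i^2. \tag{12}$$

**The gain exceeds the costs.** By (12), (9) and $s_i\le2q_i$,
$$\sum_i\frac{a_iz_ig_i^2}{\omega_iq_i}\le2\theta k\,\mathcal U(\Delta)\le64\theta. \tag{13}$$
Since $a_i\ge20$, this gives $\|g\|_*^2\le4\theta$.

Definition 1 forces $k\ge32$, so (10) and (11) give $\|f-g\|_*\le\frac12\|f\|_*$. Thus $\|f\|_*\le2\|g\|_*$, and
$$\mathcal A(f)+\mathcal B(f)\le\frac{128\theta}k. \tag{14}$$

The mixed term of $b_i$ equals $(a_i/s_i)g_ip_i$. Using $2|g_ip_i|\le g_i^2/\omega_i+\omega_ip_i^2$ and $s_i\ge q_i$, we get
$$b_i\le\frac{\theta k}2\,\omega_iu_i^2+\frac{a_ig_i^2}{2\omega_iq_i}+\frac{a_i\omega_ip_i^2}{q_i}.$$
Multiply by $z_i$ and sum. By (9), (13), (11) and $a_i\le k$,
$$\sum_iz_ib_i\le16\theta+32\theta+k\,\mathcal B(f).$$
Finally, (7) and (14) give
$$\kappa(\Delta)\le48\theta+k\big(\mathcal A(f)+\mathcal B(f)\big)-1\le176\theta-1<0 .$$
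This proves the lemma. ∎

## B Proving Smoothness: Proof of Lemma 4

Let $H'=\mathcal L^{-1}(S)$ and $X_\tau=X+\tau H+\tau^2H'$. Along the curve (3), with $X_\tau$ in place of $X$, the arguments of $W_i$ are exactly
$$e_i(\tau)=e_i+\tau u_i,\qquad s_i(\tau)=s_i+\tau p_i+\tau^2\langle P_i,H'-\Delta^\top\Delta\rangle .$$
Put $\mathcal C_\tau=X_\tau^{-1}+\sum_iW_i(e_i(\tau),s_i(\tau))P_i$, an operator on $E$. Its second-order Taylor polynomial at $0$ is
$$tI+\tau\Big(\sum_ig_iP_i-\mathcal L(H)\Big)+\tau^2\big(S-\mathcal L(H')\big)=tI .$$

We bound the remainder. Call a quantity *polynomial* if its size is at most $(nkd)^{O(1)}$, uniformly over admissible samplers with $\Psi\le1$ and directions with $\|\Delta\|_F=1$.

- We have $a_i\le k$ and $\varepsilon_i^{-2}\le k$. Inequality (1) gives $|u_i|\le3$.
- Lemma 3 gives $\beta\le s_i\le4/\delta$, $I\preceq X\preceq\delta^{-1}I$ and $\|\mathcal L^{-1}\|\le\delta^{-3}$.
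- Since $\beta W_iI\preceq W_iP_i\preceq I$ on $E$, we have $W_i\le1/\beta$.
- Hence $\rho_i\le\max\{1,ks_iW_i\}\le4k/(\beta\delta)$, and $\gamma_i^{-2}=30\rho_i/s_i$ is polynomial.

Up to an additive constant, $\log W_i=a_i\log s-(2a_i+2)\log\gamma_i(e)$. The bounds above therefore make all partial derivatives of $W_i$ of order at most three polynomial. It follows in turn that $H$, $S$ and $H'$ are polynomial.

So there is a polynomial $L_0$ such that, for $|\tau|\le1/L_0$, we have $X_\tau\succeq I/2$, and both $s_i(\tau)$ and $\gamma_i(e_i(\tau))$ stay within a factor $1\pm1/k$ of their initial values. In particular $\gamma_i$ stays positive, which gives admissibility whenever $R_\tau\succeq0$.

The exponents of $s$ and $\gamma_i$ in $W_i$ are $O(k)$, so $W_i$ changes by at most a constant factor on this interval. The same derivative bounds thus hold throughout it, and the third derivative of $\mathcal C_\tau$ is polynomial there. By Taylor's theorem there is a polynomial $L\ge L_0$ with
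$$\mathcal C_\tau\preceq(t+L\tau^3)I\qquad\text{for }0\le\tau\le1/L .$$

Hence $(t+L\tau^3,X_\tau)$ is feasible for the program defining $\Psi_E(M_\tau,R_\tau)$. Since $\mathcal L$ is self-adjoint,
$$\delta\operatorname{tr}H'=\langle\mathcal L(Z),H'\rangle=\langle Z,S\rangle=\kappa(\Delta).$$
The value of this feasible point is therefore $\Psi(M,R)+\tau\ell(\Delta)+\tau^2\kappa(\Delta)+L\tau^3$. Lemma 2 completes the proof. ∎

## C Proof of Theorem 4

We use three standard facts, with an absolute constant $C_1$.

- For $n\ge d$ independent uniform unit vectors, $\lambda_1\le C_1n/d$ with probability at least $0.99$ [Ver18, Theorem 4.6.1].
- Any $m\ge N$ quadratic polynomials in $N$ real variables have at most $(C_1m/N)^N$ sign patterns [War68].
- For a family of sets of VC dimension at most $v\ge1$, a sample of at least $C_1(v/p)\log(2/p)$ independent points meets every set of probability at least $p$, with probability at least $0.99$ [BEHW89].

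The first fact gives the bound on $\lambda_1$. Put $\varepsilon=\sqrt{\log T/(18k)}$. For $C$ large, $k\ge16$ and $\varepsilon\le1/12$. For each $A\in\mathbb R^{k\times d}$, let
$$\mathcal S_A=\big\{x:\ \big|\|Ax\|_2^2-1\big|>\varepsilon\big\}.$$

**Each $\mathcal S_A$ is large.** Let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace containing the rows of $A$. For uniform $x$, write $\|Ax\|_2^2=\xi\zeta$, where $\xi=(d/k)\|\Pi x\|_2^2$ and $\zeta$ depends only on the direction of $\Pi x$. These two variables are independent.

If $\zeta\ge1$, then $\xi>1+\varepsilon$ puts $x$ in $\mathcal S_A$. If $\zeta<1$, then $\xi<1-\varepsilon$ does. So it suffices to bound both tails of $\xi$ from below.

The variable $\xi$ has the law of $dU/(k(U+U'))$, where $U\sim\chi^2_k$ and $U'\sim\chi^2_{d-k}$ are independent. Since $d\ge2k$:

- If $U\ge(1+3\varepsilon)k$ and $U'\le d-k$, then $\xi\ge\frac{1+3\varepsilon}{1+3\varepsilon/2}>1+\varepsilon$.
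- If $U\le(1-3\varepsilon)k$ and $U'\ge d-k$, then $\xi\le\frac{1-3\varepsilon}{1-3\varepsilon/2}<1-\varepsilon$.

A chi-squared variable lies on each side of its mean with probability bounded below by an absolute constant. By Lemma 1, every $\mathcal S_A$ has probability at least $p=c\,e^{-9\varepsilon^2k}=c/\sqrt T$, for an absolute constant $c>0$.

**The sample meets every $\mathcal S_A$.** Membership of a point in $\mathcal S_A$ is determined by the signs of two quadratic polynomials in the $kd$ entries of $A$. By the second fact, the family of sets $\mathcal S_A$ has VC dimension $O(kd)$. By the third, $O(kd\sqrt T\log T)$ points suffice to meet all of them with probability $0.99$. This is at most $n=kdT$ once $T\ge C$. On that event, $h(A)>\varepsilon$ for every $A$. ∎
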